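# A short proof of the convergence rate of FedAvg under heterogeneous user sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Federated averaging (FedAvg) is often run with users that differ in communication probability, gradient noise and number of local updates. Armacki et al. (2023) stated convergence rates for this setting, for convex and strongly convex losses. We derive these rates from a single lemma, with explicit constants. Each local gradient is compared with its value at the minimizer, and one negative term then absorbs both the local drift and the communication variance. The drift needs no recursion and no self-bounding inequality. We also show that one lower-order coefficient of the original theorem is false if the $\mathcal O$-notation hides only numerical and logarithmic factors. We prove the theorem in its full generality with that coefficient corrected, and recover the original bounds as rates for every fixed problem.**

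***Index Terms*—Federated learning, FedAvg, Non-uniform user sampling, Local drift, Convergence analysis.**

## I. Introduction

In federated learning (FL), several users train a common model by exchanging updates with a server while keeping their data local, e.g., [1]. The basic method is FedAvg, in which users take several stochastic gradient (SGD) steps between communications.

This paper concerns the version studied by Armacki et al. [2], where user $i$ takes $K_i$ local steps, has noise variance $\sigma_i^2$, and reaches the server with probability $q_i$. Their main result [2, Theorem 1] gives rates for convex and strongly convex losses, with no uniform bound on the dissimilarity of the gradients. Its proof uses ten lemmas.

There are two common ways to control the local drift, i.e., the distance of the local iterates from a common iterate. References [2]–[4] unroll a recursion over the local steps. References [5], [6] instead solve an inequality that has the drift on both sides. Of these, [6] treats arbitrary sampling and unequal local work (with reshuffled data), and it is the simplest analysis of comparable scope that we know. Both approaches move each local gradient to the common iterate, which creates a new drift term, and then bound the gradient there by the optimality gap. The short proof in [7, Section 6.1] assumes full participation, equal $K_i$'s and uniformly bounded dissimilarity, so it does not cover this setting. Recent analyses address nonconvex losses [8] and second-order similarity [9].

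We make two contributions. First, we give a proof in which the local gradients are never moved to the common iterate. The drift and the server step are both weighted sums of local gradients. Hence, both are bounded directly in terms of one quantity $H$, the mean squared distance of these gradients from their values at the minimizer. The three-point identity [10] supplies a negative multiple of $H$, and $H$ cancels.

This use of the identity comes from the analysis of random reshuffling by Mishchenko, Khaled and Richtárik [11]. Our observation is that it carries over to FedAvg, where the same term also pays for non-uniform sampling. A related bound on the server step, for identical losses, appears in [12]. The final averaging and step-size choice are standard, e.g., [3], and we include their proofs.

Second, we correct the statement. The drift bound in [2] loses a factor $K_i$, and we show by an example that no other argument can give the resulting coefficient. The corrected coefficient is quadratic in $K_i$, as is familiar for equal $K_i$'s [13]. It also no longer depends on the $q_i$'s.

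## II. Problem setup

There are $N$ users with losses $f_i:\mathbb R^d\to\mathbb R$. The goal is to minimize $f=\frac1N\sum_{i=1}^N f_i$, which has a minimizer $w^*$ and minimum $f^*$. In epoch $t$, user $i$ starts from the server model, $w^i_{t,0}=w_t$, and computes

$$w^i_{t,j+1}=w^i_{t,j}-\alpha g^i_{t,j},\qquad j=0,\dots,K_i-1, \tag{1}$$

where $g^i_{t,j}=\nabla f_i(w^i_{t,j})+n^i_{t,j}$ is a noisy gradient. A Bernoulli variable $X^i_{t+1}$, with mean $q_i\in(0,1]$, indicates whether the update reaches the server. The server sets

$$w_{t+1}=w_t-\frac{\alpha}{N}\sum_{i=1}^N\frac{X^i_{t+1}}{q_i}\,\frac1{K_i}\sum_{j=0}^{K_i-1}g^i_{t,j}. \tag{2}$$

The initial model $w_0\ne w^*$ is deterministic.

## III. Convergence rate and its correction

### A. Convergence rate

We work under the assumptions of [2].

**Assumption 1.** *Every $f_i$ has an $L$-Lipschitz gradient and is $\mu$-strongly convex, where $0\le\mu\le L$ and $\mu=0$ means convex.*

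**Assumption 2.** *The noise satisfies $\mathbb E[n^i_{t,j}\mid w_t]=0$ and $\mathbb E\|n^i_{t,j}\|^2\le\sigma_i^2$. Moreover, $\mathbb E\langle n^i_{t,j},n^k_{t,l}\rangle=0$ for $(i,j)\neq(k,l)$.*

**Assumption 3.** *The indicators $X^1_{t+1},\dots,X^N_{t+1}$ are independent of each other, and jointly independent of $w_t$ and the gradients of epoch $t$.*

Assumptions 2 and 3 spell out two conventions of [2]. There, the noises are treated as martingale differences, which implies the orthogonality above, and the indicators are treated as independent of the gradients (see the proofs of Lemmas 8 and 9 in [2]).

Let $\overline K=\max_iK_i$, $q_{\min}=\min_iq_i$, $\overline q_i=(1-q_i)/q_i$, $b_i=\nabla f_i(w^*)$ and $\Delta_0=\|w_0-w^*\|^2$. Define

$$\alpha_0=\min\Big\{\frac{q_{\min}}{64L},\frac1{10L\overline K}\Big\},\qquad U=\frac1N\sum_{i=1}^N\Big(\frac{\sigma_i^2}{q_iK_i}+\overline q_i\|b_i\|^2\Big),$$

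$$W=\frac1N\sum_{i=1}^N\Big((K_i-1)\sigma_i^2+(K_i-1)^2\|b_i\|^2\Big).$$

The output after $R$ epochs is $\overline w_R=\frac1{V_R}\sum_{r=0}^{R-1}v_rw_r$, where $v_r=(1-\mu\alpha/2)^{-(r+1)}$ and $V_R=\sum_{r=0}^{R-1}v_r$. For $\mu=0$, this is the plain average. The following theorem is proved in Appendix A.

**Theorem 1.** *Under Assumptions 1–3, for every $0<\alpha\le\alpha_0$ and $R\ge1$,*

$$\mathbb Ef(\overline w_R)-f^*\le\frac{\Delta_0}{\alpha V_R}+\frac{2\alpha U}{N}+\alpha^2LW. \tag{3}$$

1) *If $\mu=0$, then for some step-size $\alpha\le\alpha_0$,*

$$\mathbb Ef(\overline w_R)-f^*\le\frac{3A_1}{\sqrt{RN}}+\frac{2A_2}{R^{2/3}}+\frac{A_3}{R},$$

*where $A_1=\sqrt{\Delta_0U}$, $A_2=\sqrt[3]{L\Delta_0^2W}$ and $A_3=\Delta_0/\alpha_0$.*

2) *If $\mu>0$ and $R\ge1/(\mu\alpha_0)$, then for some step-size $\alpha\le\alpha_0$,*

$$\mathbb Ef(\overline w_R)-f^*\le2\mu\Delta_0e^{-\beta R}+6\ell^2\varepsilon,\qquad \varepsilon=\frac{B_1}{NR}+\frac{B_2}{R^2},$$

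*where $\beta=\mu\alpha_0/2$, $B_1=U/\mu$, $B_2=LW/\mu^2$ and $\ell=\log(e+\mu\Delta_0/\varepsilon)$. The term $6\ell^2\varepsilon$ is read as zero if $\varepsilon=0$.*

As in the proof in [2], the step-size in parts 1 and 2 is tuned to $R$. Our proof also allows the numbers 64 and 10 in $\alpha_0$ to be replaced by 3 and 2. Beyond convexity of the $f_i$'s, it uses $\mu$ only through the inequality $f(w)-f^*\ge\frac\mu2\|w-w^*\|^2$.

### B. Relation to the original statement

The algorithm, the step-size range, the range of $R$ and the constants $A_1,A_3,B_1,\beta$ are exactly those of [2, Theorem 1]. The only difference is that [2] defines $A_2$ and $B_2$ with

$$W'=\frac1N\sum_{i=1}^N\frac{K_i-1}{q_i}\big(\sigma_i^2+\|b_i\|^2\big)$$

in place of $W$. We call the resulting bounds the *original bounds*.

The discrepancy arises in the proof of [2, Lemma 10]. There, splitting $\alpha^2K_i\|\nabla f_i(w^i_{t,j-1})\|^2$ should produce $2\alpha^2K_i\|\nabla f_i(w_t)\|^2$, but the factor $K_i$ is dropped. Restoring it changes $\|b_i\|^2$ to $K_i\|b_i\|^2$ in $W'$, and $W$ never exceeds this repaired quantity. The original bounds remain valid in the following senses.

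**Corollary 1.** *Let Assumptions 1–3 hold and let $\kappa=\max\{1,\max_iq_i(K_i-1)\}$. The original bounds hold after multiplying $A_2$ by $\kappa^{1/3}$ and $B_2$ by $\kappa$. In particular, they hold as rates in $R$ for every fixed problem. No such factors are needed in any of these cases:*

1) *$W\le W'$, e.g., when $\kappa=1$;*
2) *$U>0$ and $R$ is sufficiently large;*
3) *the local step-size in (1) is changed to $\alpha/\sqrt\kappa$.*

The proof is in Appendix B.

## IV. A counterexample

We now show that the original bounds cannot hold uniformly over all problems. The example follows the quadratic constructions for drift in [3] and for unequal local work in [14].

Fix an integer $m\ge11$ and let $e_1,e_2$ be the standard basis of $\mathbb R^2$. Take two users with $q_i=1$ and $\sigma_i=0$, and set

$$f_1(w)=\tfrac12\|w-16m\,e_1\|^2,\qquad f_2(w)=\tfrac12\|w+16m\,e_1\|^2,$$

$$K_1=m+1,\qquad K_2=1,\qquad w_0=e_2,\qquad R=m^2 .$$

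**Proposition 1.** *In this example, for every $\alpha\in(0,1]$, every convex combination $\overline w$ of $w_0,\dots,w_{R-1}$ satisfies $f(\overline w)-f^*\ge1/8$.*

The proof is in Appendix B. Here $L=\Delta_0=1$, $U=0$, $W'=128m^3$ and $R\ge1/\alpha_0=10(m+1)$. Assumption 1 holds with both $\mu=0$ and $\mu=1$. The two original bounds are therefore of order

$$\Big(\frac{128}m\Big)^{1/3}+\frac{10(m+1)}{m^2}\qquad\text{and}\qquad\exp\Big(-\frac{m^2}{20(m+1)}\Big)+\frac{128}m .$$

Both tend to zero, even after multiplication by any power of $\log m$, while the error stays at least $1/8$. The same computation shows that $(K_i-1)^2$ in $W$ cannot be replaced by $(K_i-1)^p$ for any $p<2$.

## V. Conclusion

We obtained the convergence rates of FedAvg with heterogeneous sampling, noise and local work from one lemma. Comparing the local gradients with their values at the minimizer lets a single term absorb both the drift and the communication variance. The argument also corrects the drift coefficient of [2] and shows that it is independent of the sampling probabilities.

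## Appendix A: Convergence analysis

Let $D_i(x,y)=f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle$. The only result we quote is the textbook bound for a convex function with $L$-Lipschitz gradient [15, Theorem 2.1.5]: for all $x,y\in\mathbb R^d$,

$$\frac1{2L}\|\nabla f_i(x)-\nabla f_i(y)\|^2\le D_i(x,y)\le\frac L2\|x-y\|^2. \tag{4}$$

Write $\Delta_t=\mathbb E\|w_t-w^*\|^2$ and $\delta_t=\mathbb Ef(w_t)-f^*$. All second moments below are finite, since the gradients are Lipschitz and the noises are square integrable.

### A. Bounding the progress in one epoch

**Lemma 1.** *Under Assumptions 1–3, if $\alpha^2L^2\overline K^2+2\alpha L/q_{\min}\le1$, then*

$$\Delta_{t+1}\le\Delta_t-2\alpha\delta_t+\frac{2\alpha^2U}N+\alpha^3LW .$$

*Proof.* Drop the index $t$, so that $w=w_t$. Let $Y_i=X^i_{t+1}/q_i$, which has mean $1$, variance $\overline q_i$ and second moment $1/q_i$. Let $\mathsf M=\frac1N\sum_i\frac1{K_i}\sum_{j<K_i}$ denote the average over users and local steps. Then (2) reads $w_{t+1}=w-\alpha G$, with $G=\mathsf M[Y_ig^i_j]$. Set

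$$h^i_j=\nabla f_i(w^i_j)-b_i,\qquad H=\mathbb E\,\mathsf M\|h^i_j\|^2,$$

so that $g^i_j=h^i_j+b_i+n^i_j$. Note that $\sum_ib_i=0$.

*Inner product.* Expanding the definition of $D_i$ and then applying (4) gives

$$\begin{aligned}\langle h^i_j,w-w^*\rangle&=D_i(w,w^*)+D_i(w^*,w^i_j)-D_i(w,w^i_j)\\&\ge D_i(w,w^*)+\frac1{2L}\|h^i_j\|^2-\frac L2\|w^i_j-w\|^2 .\end{aligned}$$

Apply $\mathbb E\,\mathsf M$ to both sides. By Assumptions 2 and 3 and $\sum_ib_i=0$, the result is

$$\mathbb E\langle G,w-w^*\rangle\ge\delta_t+\frac H{2L}-\frac L2\,\mathbb E\,\mathsf M\|w^i_j-w\|^2. \tag{5}$$

*Local drift.* By (1), $w-w^i_j=\alpha\sum_{l<j}h^i_l+\alpha\big(jb_i+\sum_{l<j}n^i_l\big)$. Using $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$, with Cauchy–Schwarz for the first part and orthogonality for the second, we get

$$\mathbb E\|w^i_j-w\|^2\le2j\alpha^2\Big(\sum_{l<K_i}\mathbb E\|h^i_l\|^2+(K_i-1)\|b_i\|^2+\sigma_i^2\Big)$$

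for $j<K_i$. The mean of $2j$ over $j=0,\dots,K_i-1$ is $K_i-1$. Hence

$$\mathbb E\,\mathsf M\|w^i_j-w\|^2\le\alpha^2\big(\overline K^2H+W\big). \tag{6}$$

*Server step.* Since $\sum_ib_i=0$,

$$G=\mathsf M[Y_ih^i_j]+\Big(\sum_i\frac{(Y_i-1)b_i}N+\sum_{i,j}\frac{Y_in^i_j}{NK_i}\Big).$$

By Jensen's inequality and Assumption 3, the first part has second moment at most $H/q_{\min}$. By Assumptions 2 and 3, the summands in parentheses are pairwise orthogonal in mean square, and their second moments add up to at most $U/N$. Hence

$$\mathbb E\|G\|^2\le\frac{2H}{q_{\min}}+\frac{2U}N. \tag{7}$$

Substituting (5)–(7) into $\Delta_{t+1}=\Delta_t-2\alpha\mathbb E\langle G,w-w^*\rangle+\alpha^2\mathbb E\|G\|^2$ yields

$$\Delta_{t+1}\le\Delta_t-2\alpha\delta_t+\frac{2\alpha^2U}N+\alpha^3LW-\frac{\alpha H}L\Big(1-\alpha^2L^2\overline K^2-\frac{2\alpha L}{q_{\min}}\Big).$$

The last bracket is nonnegative by hypothesis. □

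### B. Completing the proof of Theorem 1

*Proof.* Lemma 1 applies to every $\alpha\le\alpha_0$. Let $\rho=1-\mu\alpha/2$. Since $\delta_t\ge\frac\mu2\Delta_t$, the lemma gives

$$\delta_t\le\frac{\rho\Delta_t-\Delta_{t+1}}\alpha+\frac{2\alpha U}N+\alpha^2LW .$$

Multiply by $v_t=\rho^{-(t+1)}$ and sum over $t<R$. The first term on the right telescopes to at most $\Delta_0/\alpha$. Dividing by $V_R$ and using the convexity of $f$ proves (3).

For part 1, we have $V_R=R$. Reading $1/0$ as $\infty$, take

$$\alpha=\min\Big\{\alpha_0,\ \Big(\frac{N\Delta_0}{UR}\Big)^{1/2},\ \Big(\frac{\Delta_0}{LWR}\Big)^{1/3}\Big\}.$$

The first term of (3) is at most $A_3/R+A_1/\sqrt{RN}+A_2/R^{2/3}$. The other two are at most $2A_1/\sqrt{RN}$ and $A_2/R^{2/3}$.

For part 2, take $\alpha=\min\{\alpha_0,2\ell/(\mu R)\}$, with $\ell=\infty$ if $\varepsilon=0$. Then $s=\mu\alpha R/2=\min\{\beta R,\ell\}$ is at least $1/2$, so

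$$\alpha V_R=\frac2\mu\big(\rho^{-R}-1\big)\ge\frac2\mu\big(e^s-1\big)\ge\frac{e^s}{2\mu}.$$

The first term of (3) is thus at most $2\mu\Delta_0(e^{-\beta R}+e^{-\ell})\le2\mu\Delta_0e^{-\beta R}+2\varepsilon$. The other two vanish if $\varepsilon=0$. Otherwise, they add up to at most $4\ell B_1/(NR)+4\ell^2B_2/R^2$. Since $\ell\ge1$, the claim follows. □

## Appendix B: The original bounds

### A. Proof of Corollary 1

*Proof.* Appendix A uses $W$ only as an upper bound in (6), so Theorem 1 holds with any larger number in its place. A termwise comparison gives $W\le\kappa W'$. This proves the first claim and case 1.

In case 2, the terms of Theorem 1 that contain $W$ decay faster in $R$ than those that contain $U$, so they are eventually smaller.

In case 3, the local step-size enters the proof only through (6), whose right side becomes $\alpha^2(\overline K^2H+W)/\kappa\le\alpha^2(\overline K^2H+W')$. □

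### B. Proof of Proposition 1

*Proof.* Here $w^*=0$ and $f(w)-f^*=\frac12\|w\|^2$. Let $\gamma=\frac1{m+1}\sum_{j=0}^m(1-\alpha)^j\in(0,1]$. The averaged gradients of the two users in epoch $t$ are $\gamma(w_t-16m\,e_1)$ and $w_t+16m\,e_1$. Thus (2) becomes

$$w_{t+1}+ce_1=\lambda(w_t+ce_1),\qquad\lambda=1-\frac{\alpha(1+\gamma)}2,\qquad c=16m\,\frac{1-\gamma}{1+\gamma}.$$

It follows that $w_t=\lambda^te_2-(1-\lambda^t)ce_1$. Since $1-\alpha\le\lambda\le1$, every convex combination of $w_0,\dots,w_{R-1}$ has the form

$$\overline w=\theta e_2-(1-\theta)ce_1,\qquad1-\alpha R\le\theta\le1 .$$

If $\alpha\le1/(2R)$, then $\theta\ge1/2$, and so $f(\overline w)-f^*\ge1/8$.

If $\alpha>1/(2R)$, then $(1-\alpha)^j\le e^{-j/(2R)}\le1-j/(4R)$ for $0\le j\le m$. Averaging over $j$ gives $1-\gamma\ge m/(8R)=1/(8m)$, and hence $c\ge1$. Therefore $f(\overline w)-f^*\ge\frac12\big(\theta^2+(1-\theta)^2\big)\ge1/4$. □
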